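# Approximate Bregman Proximal Gradient Algorithm on Curved Domains: Convergence Requires a Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Bregman proximal gradient algorithm (ABPG) replaces the Bregman distance by its second-order approximation. We ask for which kernels this replacement preserves convergence when the domain has a curved boundary. For a broad class of kernels on strongly convex bodies, we prove that ABPG solves every Lipschitz convex problem if and only if the kernel tends to infinity at the boundary. Otherwise, for every linear objective other than zero and every stepsize, ABPG converges to a nonstationary point from an open set of initial points. For self-concordant kernels, we recover the complexity bound of the exact Bregman method up to an exponential factor, and we show that such a factor is necessary. For power kernels on the ball, failure occurs from almost every initial point exactly when the exponent is at least $2/3$. For the von Neumann entropy and a linear objective, the best rate attainable by stepsize selection is generically $1/\log^2k$, whereas the exact method has rate $O(1/k^2)$.

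**Keywords:** Bregman proximal gradient algorithms, Hessian metrics, barrier functions, jamming, von Neumann entropy

**MSC Classification:** 90C25, 90C51, 65K05

## 1 Introduction

Norm constraints and semidefinite constraints are common in signal processing and quantum information. They lead to composite problems

$$
\min_{x\in\operatorname{cl}C}\ \Psi(x):=f(x)+g(x),\tag{1.1}
$$

where $f$ is differentiable, $g$ is convex, and the open convex set $C\subset\mathbb R^n$ has a curved boundary.

The Bregman proximal gradient algorithm (BPG) [2, 5, 10] handles $C$ through a kernel $\phi$ and its Bregman distance $D_\phi$. If $f$ is convex and $L$-smooth relative to $\phi$, then BPG with stepsize $\lambda\le1/L$ satisfies

$$
\Psi(x^k)-\Psi(z)\le\frac{D_\phi(z,x^0)}{\lambda k},\qquad z\in C.\tag{1.2}
$$

Hence it reaches the optimal value whatever the kernel and the shape of $C$.

Takahashi and Takeda [15] introduced the approximate Bregman proximal gradient algorithm (ABPG), which uses $\frac12\langle\nabla^2\phi(y)(x-y),x-y\rangle$ in place of $D_\phi(x,y)$ and adds a line search. They proved convergence results for $C=\mathbb R^n$ and left the iteration complexity open. Fujiki et al. [9] allowed a general $C$ for a variant of ABPG, assuming that all accumulation points are interior. For linear constraints, ABPG is essentially the Hessian barrier algorithm of Bomze et al. [6], who proved convergence on smooth convex problems with separable kernels, including the entropy. Alvarez et al. [1] showed that the flow underlying both BPG and ABPG minimizes convex functions on general domains. Dvurechensky and Staudigl [8] treated general cones by adding a multiple of a self-concordant barrier to the objective.

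These results suggest that the approximation is harmless. We ask whether it remains so when the boundary is curved, and we find that it does not. Consider maximizing $x_1$ over the unit disk with the Hellinger kernel $-\sqrt{1-\|x\|^2}$ and $\lambda=1/2$. From $x^0=(0,0.99)$, ABPG accepts every full step, and yet $x_1^k<0.57$ for all $k$ (Example 11).

The reason is that a straight step parallel to a curved boundary moves toward that boundary. Progress along the boundary therefore forces a proportional increase of $\phi$, and a bounded kernel can increase only by a limited amount. Our results are as follows; see also Table 1.

- For kernels built from a defining function of a strongly convex body, ABPG solves all Lipschitz convex problems if and only if $\phi$ is a barrier (Theorem 8). The negative half extends to every semialgebraic kernel on a bounded strictly convex domain that is bounded near some boundary point (Corollary 7).
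- For every self-concordant kernel, ABPG satisfies a dimension-free analogue of (1.2), with no barrier term added to the objective (Theorem 9). The exponential factor in this bound is necessary (Example 12).
- For power kernels on the ball, failure becomes global exactly at the exponent $2/3$ (Theorem 13).
- For the von Neumann entropy, ABPG is exponentially slower than BPG even with the best stepsizes (Theorem 14).

**Table 1.** Convergence to the optimal value for a linear objective.

| Domain | Kernel | BPG | ABPG |
|---|---|---|---|
| Ball | $-\log(1-\Vert x\Vert^2)$ | always | always |
| Ball | $-(1-\Vert x\Vert^2)^a$, $0<a<2/3$ | always | succeeds on one open set, fails on another |
| Ball | $-(1-\Vert x\Vert^2)^a$, $2/3\le a<1$ | always | fails outside one diameter |
| Density matrices | $\operatorname{tr}(X\log X)$ | $O(k^{-2})$ | generically $\Omega(1/\log^2k)$ |

Convergence of a feasible descent method to a nonstationary point is known as jamming, and examples go back to Wolfe [17]. Mascarenhas [11] and Muramatsu [12] showed that affine scaling can fail for linear and semidefinite programs, respectively. They use the logarithmic barrier with normalized steps. ABPG has bounded stepsizes, and for it the logarithmic barrier is safe. Bolte and Pauwels [4] constructed a kernel for which the iterates of BPG do not converge, although the objective values do. In our examples, the values have the wrong limit and the kernels are standard.

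Section 2 introduces the kernels, and Section 3 states the algorithm. Section 4 contains the general results. Section 5 analyzes the ball and the density matrices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $e_i$ for the coordinate vectors, and $\partial C$ for the boundary of $C$. The letter $c$ denotes a positive constant that may change from line to line and does not depend on $k$ or on the current point. We write $A\asymp B$ if $A\le cB$ and $B\le cA$.

## 2 Preliminaries

### 2.1 Kernels and Bregman Distances

A *kernel* is a $\mathcal C^2$ function $\phi:C\to\mathbb R$ such that $\nabla^2\phi\succ0$ and $\|\nabla\phi(x)\|\to\infty$ as $x$ tends to any point of $\partial C$. It is a *barrier* if $\phi(x)\to\infty$ as well. (In [6], this word is used for all kernels.) We set

$$
D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle,\qquad\|p\|_x^2=\langle\nabla^2\phi(x)p,p\rangle.
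$$

The pair $(f,\phi)$ is *$L$-smooth adaptable* ($L$-smad) if $L\phi\pm f$ are convex on $C$ [5]. In that case,

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+LD_\phi(y,x),\qquad x,y\in C.\tag{2.1}
$$

A linear $f$ has this property for every kernel and every $L>0$.

### 2.2 Profile Kernels

**Definition 1** (Profile kernel). Let $\rho\in\mathcal C^3(\mathbb R^n)$ be strongly concave with $\max\rho>0$, and let $C=\{\rho>0\}$. A *profile kernel* is a function $\phi=h\circ\rho+\psi$, where $\psi\in\mathcal C^3(\mathbb R^n)$ is convex, $h'=-1/w$, and $w\in\mathcal C^2((0,\max\rho])$ satisfies:

1. $w>0$, $w'>0$, and $w(t)\to0$ as $t\to0$;
2. $tw'(t)/w(t)$ has a finite limit $b$ as $t\to0$, and $tw''(t)/w'(t)$ is bounded.

Examples are $-\log\rho$, $1/\rho$, and $-\rho^a$ with $0<a<1$. Each may be regularized by $\psi=\frac12\|\cdot\|^2$, as is done in [15]. A profile kernel is a barrier if and only if $\int_0dt/w(t)=\infty$. With $w$ and $w'$ evaluated at $\rho(x)$, its Hessian is

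$$
\nabla^2\phi=\frac1w\Big(-\nabla^2\rho+w\nabla^2\psi+\frac{w'}w\nabla\rho\nabla\rho^{\mathsf T}\Big).\tag{2.2}
$$

### 2.3 Self-Concordant Kernels

A $\mathcal C^3$ barrier is *$M$-self-concordant*, for $M>0$, if $|D^3\phi(x)[p,p,p]|\le2M\|p\|_x^3$ for all $x$ and $p$.

**Lemma 2** ([13, Section 5.1]). Let $\phi$ be $M$-self-concordant, $x\in C$, and $u=M\|p\|_x$.

1. If $u<1$, then $x+p\in C$, $M^2D_\phi(x+p,x)\le-u-\log(1-u)$, and $(1-u)^2\nabla^2\phi(x)\preceq\nabla^2\phi(x+p)\preceq(1-u)^{-2}\nabla^2\phi(x)$.
2. If $x+p\in C$, then $M^2D_\phi(x+p,x)\ge u-\log(1+u)$.

## 3 The Algorithm

The following conditions are in force from now on.

**Assumption 3.** The function $\phi$ is a kernel. The function $f$ is proper, lower semicontinuous, and $\mathcal C^1$ on $C$, and $(f,\phi)$ is $L$-smad. The function $g$ is proper, lower semicontinuous, and convex, with $C\cap\operatorname{dom}g\ne\emptyset$. Finally, $\Psi^*:=\inf_{\operatorname{cl}C}\Psi>-\infty$.

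> **Algorithm 1** (ABPG). Choose $x^0\in C\cap\operatorname{dom}g$, $\lambda>0$, and $\alpha,\eta\in(0,1)$. For $k=0,1,\dots$:
>
> 1. Compute $d^k=\operatorname{argmin}_d\{\langle\nabla f(x^k),d\rangle+g(x^k+d)+\frac1{2\lambda}\|d\|_{x^k}^2\}$.
> 2. Set $m_k=g(x^k)-g(x^k+d^k)-\langle\nabla f(x^k),d^k\rangle$.
> 3. Let $t_k$ be the largest $t\in\{1,\eta,\eta^2,\dots\}$ such that $x^k+td^k\in C$ and $\Psi(x^k+td^k)\le\Psi(x^k)-\alpha tm_k$.
> 4. Set $p^k=t_kd^k$ and $x^{k+1}=x^k+p^k$.

**Remark 4.** In [15], the subproblem is restricted to $\operatorname{cl}C$ and its solution is assumed to lie in $C$. The constraint is then inactive, and the iterates are those of Algorithm 1. We replace that assumption by the feasibility test in step 3. Our positive results also cover the constrained subproblem, since the indicator function of $\operatorname{cl}C$ can be added to $g$. Our negative results make no claim about runs in which this constraint is imposed and becomes active.

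## 4 Convergence Analysis

### 4.1 Properties of the Algorithm

We write

$$
\Psi_k=\Psi(x^k),\qquad\theta_k=\frac\lambda\alpha(\Psi_k-\Psi_{k+1}),\qquad\Theta=\frac\lambda\alpha(\Psi_0-\Psi^*).
$$

**Lemma 5** (One-step properties).

1. We have $\|p^k\|_{x^k}^2\le\lambda t_km_k\le\theta_k$ and $\sum_k\theta_k\le\Theta$.
2. Let $\kappa>0$. A trial value $t\le\min\{1,(1-\alpha)/(\kappa\lambda L)\}$ passes the test in step 3 if $x^k+td^k\in C$ and $D_\phi(x^k+td^k,x^k)\le\kappa\|td^k\|_{x^k}^2$.
3. If $f$ is convex, $z\in C\cap\operatorname{dom}g$, and $V=D_\phi(z,\cdot)$, then
$$
\langle\nabla V(x^k),p^k\rangle\le\theta_k-\lambda t_k(\Psi_k-\Psi(z)).
$$

*Proof.* We omit $k$. Optimality of $d$ gives $-\nabla f(x)-\lambda^{-1}\nabla^2\phi(x)d\in\partial g(x+d)$. Hence, for all $z$,

$$
\lambda\big(g(z)-g(x)+\langle\nabla f(x),z-x\rangle\big)\ge-\lambda m+\|d\|_x^2+\langle\nabla^2\phi(x)(x-z),d\rangle.\tag{4.1}
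$$

Taking $z=x$ yields $\|d\|_x^2\le\lambda m$. Under the conditions of part 2, (2.1) and the convexity of $g$ then give $\Psi(x+td)\le\Psi(x)-tm(1-\kappa\lambda Lt)$. This proves part 2 and shows that the line search terminates. Part 1 follows from the acceptance test. For part 3, the left side of (4.1) is at most $\lambda(\Psi(z)-\Psi(x))$, and $\nabla V(x)=\nabla^2\phi(x)(x-z)$. Multiply by $t_k$ and use part 1. ∎

### 4.2 Convergence to Nonstationary Points

For $g\equiv0$, a point $x\in\operatorname{cl}C$ is *stationary* if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in C$.

We call $\bar x\in\partial C$ a *finite curved point* if the following holds near $\bar x$. We have $C=\{\rho>0\}$ for a $\mathcal C^2$ function $\rho$ with $\nabla\rho(\bar x)\ne0$ and $\bar B:=-\nabla^2\rho(\bar x)\succ0$, and

$$
w(\rho(x))\nabla^2\phi(x)=B(x)+\beta(x)\nabla\rho(x)\nabla\rho(x)^{\mathsf T}.\tag{4.2}
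$$

Here $\beta\ge0$, $B(x)\to\bar B$ as $x\to\bar x$, and $w$ is positive and nondecreasing with $w(0+)=0$ and $\int_0dt/w(t)<\infty$. By (2.2), if a profile kernel is not a barrier, then every boundary point is a finite curved point.

**Theorem 6** (Jamming). Let $\bar x$ be a finite curved point, let $g\equiv0$, and let $\nabla f$ be Lipschitz on a neighborhood of $\bar x$. Suppose that

$$
\nabla f(\bar x)\notin\mathbb R\nabla\rho(\bar x),\qquad\langle\nabla f(\bar x),\bar B^{-1}\nabla\rho(\bar x)\rangle>0.\tag{4.3}
$$

Then, for any $\lambda,\alpha,\eta$, ABPG converges to a nonstationary point from every $x^0\in C$ sufficiently close to $\bar x$.

*Proof.* Let $x\in C$ lie in a small closed ball $U$ centered at $\bar x$, on which $\nabla f$ is never a multiple of $\nabla\rho$. Write $\nu=\nabla\rho(x)$ and $w=w(\rho(x))$. The search direction solves $(B+\beta\nu\nu^{\mathsf T})d=-\lambda w\nabla f(x)$. This gives $\|d\|\le cw$, and projecting the equation onto $\nu^\perp$ gives $\|d\|\ge cw$. Moreover, (4.3) implies

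$$
\langle\nu,d\rangle=-\lambda w\,\frac{\langle\nu,B^{-1}\nabla f(x)\rangle}{1+\beta\langle\nu,B^{-1}\nu\rangle}\le0.
$$

Since $d\to0$ as $x\to\bar x$, Taylor's theorem gives, for small $U$ and all $t\in(0,1]$,

$$
\rho(x)-\rho(x+td)\asymp t|\langle\nu,d\rangle|+t^2\|d\|^2.\tag{4.4}
$$

Also $m=\|d\|_x^2/\lambda\ge c\|d\|^2/w$, so $f(x+td)\le f(x)-t(1-cw)m$. Thus, for small $U$, a trial step is rejected only when it is infeasible.

Let $x^k\in U$ and $\rho_k=\rho(x^k)$. By (4.4), $\|p^k\|^2\le c(\rho_k-\rho_{k+1})$. If $t_k=1$, then $\|p^k\|\ge cw(\rho_k)$, and therefore

$$
\|p^k\|\le c(\rho_k-\rho_{k+1})/w(\rho_k).
$$

If $t_k<1$, then $\rho(x^k+p^k/\eta)\le0$. Comparing (4.4) at $t_k/\eta$ and $t_k$ gives $\rho_k\le c(\rho_k-\rho_{k+1})$, so

$$
\|p^k\|\le c\sqrt{\rho_k}\le c(\rho_k-\rho_{k+1})/\sqrt{\rho_k}.
$$

Since $w$ is nondecreasing, as long as $x^0,\dots,x^k\in U$ we obtain

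$$
\sum_{j\le k}\|p^j\|\le c\int_0^{\rho_0}\Big(\frac1{w(t)}+\frac1{\sqrt t}\Big)dt.
$$

The right side tends to zero as $x^0\to\bar x$. By induction, a sequence starting close to $\bar x$ stays in $U$ and has finite length. Its limit is not stationary, because a stationary point in $U$ would satisfy $\nabla f\in\mathbb R\nabla\rho$. ∎

The theorem also applies to kernels that are not given in profile form.

**Corollary 7** (Semialgebraic kernels). Let $n\ge2$, let $C$ be bounded and strictly convex, and let $\phi$ be a semialgebraic kernel that is bounded near some point of $\partial C$. Then there is a linear $f$ such that, for $g\equiv0$ and any $\lambda,\alpha,\eta$, ABPG converges to a nonoptimal point from a nonempty open set of initial points.

*Proof.* The part of $\partial C$ near the given point contains an analytic piece. Strict convexity makes the Gauss map injective there, so by the constant rank theorem it has full rank on a smaller piece. In suitable coordinates $x=(u,x_n)$, we thus have locally $C=\{r>0\}$, where $r=x_n-\gamma(u)$, $\gamma$ is analytic, and $\nabla^2\gamma\succ0$. Since $\phi$ is semialgebraic, we may shrink the piece so that $\phi$ is analytic for small $r>0$.

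We use Puiseux's theorem with parameters [14]: if $F(u,r)$ is bounded, analytic, and subanalytic for small $r>0$, then for generic $\bar u$ there is an integer $N\ge1$ such that $F(u,\tau^N)$ extends analytically near $(\bar u,0)$. Hence $\phi=\sum_{j\ge0}a_j(u)r^{j/N}$.

Let $j_0\ge1$ be the first positive index with $a_{j_0}\not\equiv0$, and choose the boundary point $\bar x$ so that $a_{j_0}\ne0$ there. Since $\nabla\phi$ is unbounded, $j_0$ exists and $a:=j_0/N<1$. Convexity in $x_n$ gives $a_{j_0}<0$.

Put $\sigma=(-a\,a_{j_0}(u))^{1/a}r$, so that the term of index $j_0$ is $-\sigma^a/a$. The remaining terms have Hessian $o(r^{a-2})\nabla r\nabla r^{\mathsf T}+o(r^{a-1})$, and $\nabla r$ is a bounded multiple of $\nabla\sigma$ up to $O(r)$. Therefore,

$$
\sigma^{1-a}\nabla^2\phi=-\nabla^2\sigma+o(1)+\frac{1-a+o(1)}\sigma\nabla\sigma\nabla\sigma^{\mathsf T}.
$$

The matrix $-\nabla^2\sigma(\bar x)$ is positive definite on the tangent space. For large $K$, the function $\rho=\sigma-K\sigma^2/2$ thus has $\nabla^2\rho(\bar x)\prec0$. Moving $K\nabla\sigma\nabla\sigma^{\mathsf T}$ from the last term to the first gives (4.2) with $w(t)=t^{1-a}$.

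Now apply Theorem 6 to $f=\langle\ell,\cdot\rangle$, where $\ell$ is close to $\nabla\rho(\bar x)$ but not parallel to it. ∎

### 4.3 Characterization of Global Convergence

We now show that, among profile kernels, boundedness is the only obstruction.

**Theorem 8** (Barrier criterion). Let $n\ge2$, let $\phi$ be a profile kernel, and fix $\lambda,\alpha,\eta$. The following statements are equivalent.

1. The kernel $\phi$ is a barrier.
2. Whenever $f$ is convex and $\Psi$ is Lipschitz on $C\cap\operatorname{dom}g$, we have $\Psi_k\to\Psi^*$ from every initial point.
3. For some nonzero linear $f$ and $g\equiv0$, we have $\Psi_k\to\Psi^*$ from every initial point sufficiently close to the minimizer.

If $w(t)=O(t)$, then statement 2 holds without the Lipschitz condition.

*Proof.* Statement 2 clearly implies statement 3.

Suppose that $\phi$ is not a barrier, and let $f=\langle\ell,\cdot\rangle$ with $\ell\ne0$. Its minimizer $x^*$ is the unique boundary point at which $\ell$ is a positive multiple of $\nabla\rho$. Hence (4.3) holds at every other boundary point close to $x^*$. By Theorem 6, statement 3 fails.

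It remains to prove that statement 1 implies statement 2. Let $\phi$ be a barrier. Then $b\ge1$, since $b<1$ would make $1/w$ integrable. Definition 1 therefore gives

$$
w'\asymp w/t,\qquad|w''|\le cw/t^2,\qquad w(t)\le cw(t/2),\qquad w(t)^2/t\to0\quad(t\to0).\tag{4.5}
$$

Define $|p|_x^2=\|p\|^2/\rho+\langle\nabla\rho,p\rangle^2/\rho^2$, where $\rho=\rho(x)$. By (2.2),

$$
\|p\|_x^2\asymp\frac\rho w|p|_x^2.\tag{4.6}
$$

*Step 1: the steps become short.* By Lemma 5, $|p^k|_{x^k}^2\le c\theta_kw/\rho$. This tends to zero if $w(t)=O(t)$. If instead $\Psi$ is Lipschitz, then

$$
\|p^k\|_{x^k}^2\le\theta_k\le c\|p^k\|\le c\sqrt w\,\|p^k\|_{x^k},
$$

so we also have $|p^k|_{x^k}^2\le cw^2/\rho$. The latter bound is small near the boundary, and the former tends to zero away from it. In both cases $|p^k|_{x^k}\to0$.

If $|p|_x$ is small and $y\in[x,x+p]$, Taylor's theorem gives $|\rho(y)-\rho(x)|\le\rho(x)/2$ and $|\langle\nabla\rho(y),p\rangle|\le c\rho(x)|p|_x$. Hence $y\in C$, $|p|_y\le c|p|_x$, and $D_\phi(x+p,x)\le c\|p\|_x^2$. When $k$ is large and $t_k<1$, this applies to the rejected trial step $p^k/\eta$. Lemma 5(2) then shows that $\inf_kt_k>0$.

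*Step 2: a perturbed Bregman inequality.* Fix $z\in C\cap\operatorname{dom}g$ and let $V=D_\phi(z,\cdot)$. With $q=y-z$, we have $\nabla^2V(y)[p,p]=\|p\|_y^2+D^3\phi(y)[p,p,q]$. With $\nu=\nabla\rho(y)$,

$$
D^3(h\circ\rho)[p,p,q]=h'''\langle\nu,p\rangle^2\langle\nu,q\rangle+h''\big(2\nabla^2\rho[p,q]\langle\nu,p\rangle+\nabla^2\rho[p,p]\langle\nu,q\rangle\big)+h'D^3\rho[p,p,q].
$$

By (4.5), $|h^{(j)}|\le c\rho^{1-j}/w$ for $j=1,2,3$. Since $C$ is bounded, it follows that $\nabla^2V(y)[p,p]\le c|p|_y^2/w(\rho(y))$.

Write $V_k=V(x^k)$ and $\rho_k=\rho(x^k)$. Taylor's theorem, Step 1, (4.6), and Lemma 5 give, for large $k$,

$$
V_{k+1}-V_k\le\frac{c\,\theta_k}{\rho_k}-\lambda t_k(\Psi_k-\Psi(z)).\tag{4.7}
$$

*Step 3: an Osgood-type argument.* The function $\rho$ is concave, $\psi$ is convex, and $h$ is convex and decreasing. Consequently,

$$
V(x)\ge D_h(\rho(z),\rho(x))\ge\frac{\rho(z)}2\Big(\frac1{w(\rho(x))}-\frac1{w(\rho(z)/2)}\Big).
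$$

Hence $1+V(x)\ge c_0/w(\rho(x))$ for some $c_0\in(0,w(\rho(z))]$. Equivalently, $\rho(x)\ge\chi(V(x))$, where $\chi(v)=w^{-1}(c_0/(1+v))$.

The function $G(v)=\int_0^v\chi$ is increasing and concave. By Fubini's theorem and the barrier property,

$$
G(\infty)=\int_0^{w^{-1}(c_0)}\Big(\frac{c_0}{w(t)}-1\Big)dt=\infty.
$$

Suppose that $\lim_k\Psi_k>\Psi(z)$. Then (4.7) gives

$$
G(V_{k+1})-G(V_k)\le\chi(V_k)(V_{k+1}-V_k)\le c\theta_k.
$$

Since $\sum_k\theta_k<\infty$, the sequence $V_k$ is bounded, and so $\inf_k\rho_k>0$. Summing (4.7) now gives $\sum_kt_k<\infty$, contrary to Step 1.

Thus $\lim_k\Psi_k\le\Psi(z)$ for every $z\in C\cap\operatorname{dom}g$. By convexity along segments from $x^0$, the infimum over these $z$ equals $\Psi^*$. ∎

### 4.4 Iteration Complexity: Self-Concordant Kernels

In this subsection, $C$ need not be bounded or smooth.

**Theorem 9** (Rate of convergence). Let $f$ be convex and let $\phi$ be $M$-self-concordant. Let $k_0$ be the first index such that $M\|p^k\|_{x^k}\le\eta/2$ for all $k\ge k_0$. Then $k_0$ is finite, and $k_0=0$ if $4M^2\Theta\le\eta^2$. With $\bar t=\min\{1,\eta(1-\alpha)/(\lambda L)\}$, we have

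$$
\Psi_k-\Psi(z)\le e^{4M^2\Theta}\,\frac{D_\phi(z,x^{k_0})+4\Theta}{\lambda\bar t\,(k-k_0)}\tag{4.8}
$$

for all $z\in C\cap\operatorname{dom}g$ and $k>k_0$. In particular, $\Psi_k\to\Psi^*$ for every $\lambda>0$.

*Proof.* The claims about $k_0$ follow from Lemma 5(1). Let $j\ge k_0$. If $t_j<1$, the rejected step $p=p^j/\eta$ satisfies $M\|p\|_{x^j}\le1/2$. By Lemma 2, it is feasible and $D_\phi(x^j+p,x^j)\le\|p\|_{x^j}^2$. Lemma 5(2) then gives $t_j\ge\bar t$.

Now write $x=x^j$, $p=p^j$, $r=\|p\|_x$, and $V=D_\phi(z,\cdot)$. With $e=\nabla\phi(x+p)-\nabla\phi(x)-\nabla^2\phi(x)p$, direct expansion gives

$$
V(x+p)-V(x)-\langle\nabla V(x),p\rangle=D_\phi(x,x+p)-\langle e,z-x\rangle.
$$

Integrating the Hessian bounds in Lemma 2 yields $D_\phi(x,x+p)\le2r^2$ and $|\langle e,z-x\rangle|\le2Mr^2\|z-x\|_x$. Since $u-\log(1+u)\ge u/2-1/4$, Lemma 2 also yields $M\|z-x\|_x\le2M^2V(x)+1/2$. The right side above is therefore at most $(3+4M^2V(x))r^2$.

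By Lemma 5, $W_j=1+M^2V(x^j)$ satisfies

$$
W_{j+1}\le(1+4M^2\theta_j)W_j-M^2\lambda t_j(\Psi_j-\Psi(z)).
$$

We may assume that $\Psi_k>\Psi(z)$. Iterating from $k_0$ to $k-1$ gives

$$
1\le e^{4M^2\Theta}W_{k_0}-M^2\lambda\bar t\,(k-k_0)(\Psi_k-\Psi(z)).
$$

The inequality $e^u-1\le ue^u$ now proves (4.8). ∎

Suppose in addition that a minimizer $x^*$ exists and that $e^{-\phi/\vartheta}$ is concave for some $\vartheta>0$. The standard choice $z=x^*+(x^{k_0}-x^*)/k$ [7, 10] then gives $\Psi_k-\Psi^*=O(\log k/k)$. De Marchi et al. [7] showed that this is the tight rate of BPG over the class of such exp-concave barriers.

## 5 Model Problems

### 5.1 The Linear Problem on the Unit Ball

Let $n\ge2$, $\rho(x)=(1-\|x\|^2)/2$, $\phi=h\circ\rho$, $f(x)=-x_1$, and $g\equiv0$. The minimizer is $e_1$. Since $f$ is linear, the line search rejects only infeasible points. By (2.2), a step $p=x^+-x$ with $s=\lambda t$ satisfies $\|p\|\le sw$ and

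$$
p+\frac{w'}w\langle x,p\rangle x=swe_1,\qquad\langle x,p\rangle=\frac{sw^2x_1}{w+w'\|x\|^2},\qquad\rho-\rho^+=\langle x,p\rangle+\frac{\|p\|^2}2.\tag{5.1}
$$

The next lemma quantifies how much $\phi$ must increase when $f$ decreases.

**Lemma 10.** If $x_1\ge0$ and $sw\le2\|x\|$, then

$$
\phi(x^+)-\phi(x)\ge\frac s2\big(f(x)-f(x^+)\big).
$$

*Proof.* By (5.1), $0\le\frac{w'}w\langle x,p\rangle\le sw/\|x\|\le2$. Taking the inner product of the first identity in (5.1) with $p$ gives

$$
swp_1\le\|p\|^2+2\langle x,p\rangle=2(\rho-\rho^+).
$$

Convexity of $h$ gives $(\rho-\rho^+)/w\le\phi(x^+)-\phi(x)$. ∎

**Example 11** (Hellinger kernel). Let $\phi=-\sqrt{1-\|x\|^2}$ and $\lambda=1/2$. Here $w=\sqrt{1-\|x\|^2}$, and the full step is $x^+=x+\lambda w(e_1-x_1x)$. It satisfies

$$
1-\|x^+\|^2=w^2\big[(1-\lambda wx_1)^2-\lambda^2(1-x_1^2)\big]>0.
$$

Thus the subproblem solution is always interior, and Algorithm 1 is exactly the algorithm of [15]. From $x^0=0.99e_2$, Lemma 10 and $\phi\le0$ give $x_1^k\le4\sqrt{1-0.99^2}<0.57$ for all $k$.

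**Example 12** (The exponential factor). Let $\phi=-\log\rho$, so that $w=\rho$ and $M=1$. Take $\lambda\ge1$ and $x^0\perp e_1$ with $\rho_0\le\eta^2/(8\lambda^2)$. Then $\Theta=\lambda/\alpha$. By (5.1), all full steps are feasible and $\rho_k$ decreases. Also $k_0=0$, since $\|p^k\|_{x^k}^2=\lambda p_1^k\le\lambda^2\rho_0$.

Put $Z_k=\exp(\lambda x_1^k/2)$. Lemma 10 gives $\rho_k\le\rho_0/Z_k$, so

$$
Z_{k+1}\le Z_k\exp\big(\lambda^2\rho_0/(2Z_k)\big)\le Z_k+\lambda^2\rho_0.
$$

Hence ABPG needs at least $(e^{\lambda/4}-1)/(\lambda^2\rho_0)$ iterations to reach $x_1\ge1/2$. On the other hand, $D_\phi(\frac34e_1,x^0)\le1/\rho_0$, so BPG needs at most $\lceil4/(\lambda\rho_0)\rceil$ iterations by (1.2). The factor $e^{4M^2\Theta}$ in (4.8) therefore cannot be replaced by a subexponential one.

Theorem 6 concerns initial points near the boundary. We next determine when no reasonable initialization helps.

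**Theorem 13** (Threshold $2/3$). Let $\phi=-\rho^a/a$ with $0<a<1$, and fix any $\lambda,\alpha,\eta$.

1. If $a\ge2/3$, then $\lim_k\Psi_k>\Psi^*$ for every $x^0\notin\mathbb Re_1$.
2. If $a<2/3$, then $x^k\to e_1$ from a nonempty open set of initial points.

*Proof.* Here $w=\rho^b$ with $b=1-a$. Let $y$ be the distance from $x$ to the axis $\mathbb Re_1$, and put

$$
J=y/w,\qquad u=\langle x,p\rangle/\rho,\qquad v=\|p\|^2/(2\rho).
$$

The quantity $J$ is the length of the component of $\nabla\phi$ orthogonal to $e_1$, so BPG conserves it. For ABPG, (5.1) gives $y^+=(1-bu)y$, $\rho^+=(1-u-v)\rho$, and

$$
u=\frac{swx_1}{\rho+b\|x\|^2},\qquad\|x\|^2\|p\|^2=\rho^2u^2+s^2w^2y^2.\tag{5.2}
$$

Feasibility means $u+v<1$. By Bernoulli's inequality,

$$
\frac{J^+}J=\frac{1-bu}{(1-u-v)^b}\ge\frac{1-bu}{1-bu-bv}\ge1.\tag{5.3}
$$

(1) Suppose that $J_0>0$ and $\Delta_k:=1-x_1^k\to0$. For large $k$, we have $u_k\ge0$, $\rho_k$ decreases, and Lemma 10 applies. A full step therefore satisfies

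$$
\Delta_k-\Delta_{k+1}\le c(\rho_k^a-\rho_{k+1}^a).
$$

A backtracked step satisfies $u_k+v_k\ge\eta^2$, so $\rho_{k+1}\le(1-\eta^2)\rho_k$. Since $\|e_1-x^k\|^2\le2\Delta_k$, it also satisfies

$$
\Delta_k-\Delta_{k+1}=\langle x^k,p^k\rangle+\langle e_1-x^k,p^k\rangle\le\rho_k+2\sqrt{\Delta_k\rho_k}.
$$

Summing over all steps from $k$ on gives $\Delta_k\le c(\rho_k^a+\sqrt{\Delta_k\rho_k})$, and hence $\Delta_k\le c\rho_k^a$. As $y_k^2\le2\Delta_k$, we obtain

$$
J_0^2\le J_k^2\le c\rho_k^{3a-2}.
$$

For $a>2/3$, this contradicts $\rho_k\to0$.

For $a=2/3$, it shows that $J_k$ is bounded. When $u\ge0$, (5.3) gives $J^+/J\ge1+bv$, so $\sum_kv_k<\infty$. Since also $u_k\to0$, eventually all steps are full. Then (5.2) and $w^3=\rho$ give $v_k\ge cJ_0^2w_k\ge cu_k$. Thus $\sum_k(u_k+v_k)<\infty$, which again contradicts $\rho_k\to0$.

(2) Let $\kappa=\min\{b,3b-1\}>0$. Start with $x_1^0>0$, $0<J_0<1$, and $\rho_0<\varepsilon$, where $\varepsilon$ is small. While $J\le2$, $x_1>0$, and $\rho<\varepsilon$, the iterate is close to $e_1$. For the full step, (5.2) then gives

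$$
u\asymp\rho^b,\qquad v\le c(\rho u^2+\rho^{4b-1})\le cu\rho^\kappa,
$$

with constants independent of $\varepsilon$. Hence $u+v\le1/2$ and the full step is accepted. By (5.3),

$$
\log(J^+/J)\le bv+b(u+v)^2\le cu\rho^\kappa\le c\big(\rho^\kappa-(\rho^+)^\kappa\big).
$$

Choose $\varepsilon$ with $c\varepsilon^\kappa\le\log2$. By induction, the three conditions hold for all $k$. Since $\rho_{k+1}\le(1-c\rho_k^b)\rho_k$, we get $\rho_k\to0$ and $y_k\le2\rho_k^b\to0$. ∎

### 5.2 The Ground State Problem

We finally consider the matrix version of the entropy used in [15, Section 5.4]. Let $C$ be the cone of real positive definite $n\times n$ matrices, $n\ge2$, and let $\phi(X)=\operatorname{tr}(X\log X)$. Let $g$ be the indicator function of $\{\operatorname{tr}X=1\}$, and put $\mathcal D=C\cap\operatorname{dom}g$.

Let $f(X)=\operatorname{tr}(HX)$, where $H$ is symmetric and its smallest eigenvalue is simple, with unit eigenvector $\xi^*$. After a shift, the eigenvalues are $0=E_1<E_2\le\dots\le E_n$, so that $\Psi^*=0$. Here BPG is the matrix exponentiated gradient method [16].

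The Hessian of $\phi$ is the derivative of $\log$. In an eigenbasis of $X$ with eigenvalues $\mu_i$, its inverse $\Omega_X$ multiplies the $(i,j)$ entry by the logarithmic mean

$$
\Lambda(\mu_i,\mu_j)=\frac{\mu_i-\mu_j}{\log\mu_i-\log\mu_j},\qquad\Lambda(\mu,\mu)=\mu;
$$

see [3, Chapter V]. Thus ABPG takes the form

$$
X^{k+1}=F_{s_k}(X^k),\qquad F_s(X):=X-s\,\Omega_X\big(H-f(X)I\big).\tag{5.4}
$$

A *run* is an infinite sequence in $\mathcal D$ satisfying (5.4) with arbitrary $s_k\in(0,\lambda]$. It is *nondegenerate* if $\xi^*$ is not an eigenvector of any $X^k$. We write $T_k=\sum_{j<k}s_j$ and $f_k=f(X^k)$.

**Theorem 14** (Exponential separation).

1. Every nondegenerate run satisfies $\liminf_k(\log k)^2f_k>0$. If also $T_k/\log k\to\infty$, then $\inf_kf_k>0$.
2. Let $S\subset(0,\lambda]$ be countable. For almost every $X^0\in\mathcal D$, every run with stepsizes in $S$ is nondegenerate.
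3. From every $X^0\in\mathcal D$, some run satisfies $f_k=O(1/\log^2k)$, while BPG satisfies $f_k=O(1/k^2)$.

Part 2 covers Algorithm 1 and every schedule fixed in advance. In particular, with any constant stepsize and from almost every initial point, (5.4) either leaves the cone or misses the optimal value.

*Proof.* (1) Since $\Omega_X$ is positive definite, $f_k$ is nonincreasing. We may thus assume that $f_k\to0$, so that $X^k\to\xi^*\xi^{*\mathsf T}$. All estimates below are for large $k$.

*Step 1: motion of the leading eigenvector.* Let $\mu=1-\delta$ be the largest eigenvalue of $X=X^k$, with unit eigenvector $\xi$. In the splitting $\mathbb R\xi\oplus\xi^\perp$, write

$$
X=\begin{pmatrix}\mu&0\\0&Y\end{pmatrix},\qquad H=\begin{pmatrix}\epsilon&q^{\mathsf T}\\q&G\end{pmatrix},\qquad X^{k+1}=\begin{pmatrix}\mu'&y^{\mathsf T}\\y&Y'\end{pmatrix}.
$$

We have $\delta,\epsilon\to0$ and $G\succeq\frac34E_2I$. Nondegeneracy gives $\epsilon>0$. From $f_k=\mu\epsilon+\operatorname{tr}(GY)$ and $H\succeq0$, we obtain

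$$
\epsilon\le f_k\le\epsilon+E_n\delta,\qquad q^{\mathsf T}G^{-1}q\le\epsilon.\tag{5.5}
$$

Put $A=(\log\mu)I-\log Y$. By (5.4), $\mu'=\mu(1+s(f_k-\epsilon))\ge\mu$ and $y=-sNq$, where $0\prec N=(\mu I-Y)A^{-1}\preceq A^{-1}$.

The largest eigenvalue $\mu_+$ of $X^{k+1}$ satisfies $\mu_+^2\ge\|X^{k+1}\xi\|^2\ge\mu^2+\|y\|^2$. Hence $\|y\|^2\le2(\delta_k-\delta_{k+1})$. The corresponding eigenvector is proportional to $(1,\zeta)$, where

$$
\zeta=(\mu_+I-Y')^{-1}y=(I+O(\delta))y,
$$

because $Y'\succ0$ and $\operatorname{tr}Y'\le\delta$. Since $\sqrt\epsilon=\|H^{1/2}\xi\|$, it follows that

$$
|\sqrt{\epsilon_{k+1}}-\sqrt{\epsilon_k}|\le c\sqrt{\delta_k-\delta_{k+1}}.\tag{5.6}
$$

Suppose that $A\succeq\tau G$ for some $\tau\ge1$. Then (5.5) gives $q^{\mathsf T}Nq\le\epsilon/\tau$, $\|q\|\le c\sqrt\epsilon$, and $\|y\|\le cs\sqrt\epsilon/\tau$. Inserting these bounds into $\epsilon_{k+1}\ge(\epsilon+2q^{\mathsf T}\zeta)/(1+\|\zeta\|^2)$ gives

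$$
\epsilon_{k+1}\ge\epsilon_k\Big(1-\frac{2s_k}\tau\Big(1+c\delta_k+\frac c\tau\Big)\Big).\tag{5.7}
$$

As $A\succeq\log(\mu/\delta)I$, we can take $\tau\to\infty$. Thus $\epsilon_{k+1}\ge\epsilon_k(1-o(s_k))$. Since $0<\epsilon_k\to0$, this forces $T_k\to\infty$.

*Step 2: the small eigenvalues decay exponentially in $T_k$.* The logarithm is operator concave [3, Chapter V], so it lies below its linearization:

$$
\log X^{k+1}\preceq\log X^k-s_k(H-f_kI).
$$

Summing and using $\log X^0\preceq0$, we get $-\log X^k\succeq T_kH-Q_kI$, where $Q_k=\sum_{j<k}s_jf_j=o(T_k)$. Compressing to $\xi^\perp$ shows that $A\succeq\tau_kG$ with $\tau_k=T_k-c(1+Q_k)$. In particular,

$$
\delta_k\le ne^{-E_2T_k/2}.\tag{5.8}
$$

*Step 3: $\epsilon_k\ge cT_k^{-2}$.* Put $\omega_k=\epsilon_kT_k^2$. With $\tau=\tau_k$, (5.7) gives $\epsilon_{k+1}\ge\epsilon_k(1-(2+o(1))s_k/T_k)$. Hence, from some index on, $\epsilon_kT_k^3$ is nondecreasing and $\omega_{k+1}\ge\omega_k/2$.

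Suppose that $\omega_k\le1$. For $j<k$ with $T_j\ge\sqrt{T_k}$, monotonicity gives $\epsilon_j\le T_k/T_j^3\le T_k^{-1/2}$. By (5.5) and (5.8), $f_j\le cT_k^{-1/2}$ for these $j$. The other indices contribute at most $f_0(\sqrt{T_k}+\lambda)$ to $Q_k$. Therefore $Q_k\le c\sqrt{T_k}$, and (5.7) yields

$$
\omega_{k+1}\ge\omega_k\big(1-cs_kT_k^{-3/2}\big)\qquad\text{whenever }\omega_k\le1.
$$

Since $\sum_ks_kT_k^{-3/2}<\infty$ and $\omega_{k+1}\ge1/2$ whenever $\omega_k>1$, we conclude that $\liminf_k\omega_k>0$.

*Step 4: conclusion.* Given a large $k$, let $j\le k$ be the largest index with $T_j\le(4/E_2)\log k$. Then $j\to\infty$ as $k\to\infty$, and Step 3 gives $\sqrt{\epsilon_j}\ge c/\log k$. If $j<k$, then $T_j\ge(4/E_2)\log k-\lambda$, so $\delta_j\le ck^{-2}$ by (5.8). By (5.6) and the Cauchy–Schwarz inequality,

$$
|\sqrt{\epsilon_k}-\sqrt{\epsilon_j}|\le c\sqrt{k\delta_j}\le ck^{-1/2}.
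$$

In either case, $f_k\ge\epsilon_k\ge c/\log^2k$.

If $T_k/\log k\to\infty$, then $\delta_k=O(k^{-6})$ by (5.8). Summing (5.6) from $k$ to infinity gives $\sqrt{\epsilon_k}=O(k^{-2})$. This contradicts $\sqrt{\epsilon_k}\ge c/T_k\ge c/(\lambda k)$. Hence $f_k\to0$ is impossible in this case.

(2) The map $F_s$ is analytic on the connected set $\mathcal D$. We show that its Jacobian determinant is not identically zero. Let $\Phi_t(X)$ be $\exp(\log X-tH)$ normalized to trace one, so that $F_s=\mathrm{id}+s\,\partial_t\Phi_t|_{t=0}$. Take $H$ and $X=\operatorname{diag}(\mu)$ diagonal, and write $\Phi_t(X)=\operatorname{diag}(\mu(t))$.

The derivative of $\Phi_t$ at $X$ preserves diagonal matrices. It multiplies the off-diagonal direction $(i,j)$ by $\Lambda(\mu_i(t),\mu_j(t))/\Lambda(\mu_i,\mu_j)$. Since $\Lambda$ is increasing and homogeneous of degree one, the $t$-derivative of this factor at $0$ is a convex combination of $f(X)-E_i$ and $f(X)-E_j$.

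Let $\mu\to e_n$, so that $f(X)\to E_n$. The off-diagonal multipliers of the derivative of $F_s$ are then at least $1-o(1)$. On diagonal matrices, $F_s$ is the map $\mu_i\mapsto\mu_i(1+s(f(X)-E_i))$, $i<n$, whose Jacobian tends to $\operatorname{diag}(1+s(E_n-E_i))$. The determinant is therefore positive at some point.

Consequently, $F_s$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The matrices having $\xi^*$ as an eigenvector form a null subset of $\mathcal D$. Taking its preimages under the countably many finite compositions of maps $F_s$ with $s\in S$ proves part 2.

(3) Suppose that

$$
\log X^k=R_k-T_kH+\gamma_kI,\qquad\|R_k\|\le\|\log X^0\|+1,\tag{5.9}
$$

for scalars $\gamma_k$, and that $T_k\to\infty$. Perturbation theory for the simple lowest eigenvalue of $H-R_k/T_k$ shows that the leading eigenvector of $X^k$ is within $O(1/T_k)$ of $\pm\xi^*$. The other eigenvalues of $X^k$ are $O(e^{-E_2T_k})$. Thus $f_k=O(T_k^{-2})$. BPG satisfies (5.9) with $R_k=\log X^0$ and $T_k=\lambda k$.

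For (5.4), take $s_k=1/(4E_n(k+K))$ with $K$ large, and set $R_0=\log X^0$. We prove (5.9) by induction, with constants independent of $K$. If it holds at $k$, the smallest eigenvalue of $X^k$ is at least $ce^{-E_nT_k}\ge c(k+K)^{-1/4}$. Since $\Lambda\le1$, we also have $\|X^{k+1}-X^k\|\le c/(k+K)$.

For large $K$, it follows that $X^{k+1}\succ0$ and that the second-order Taylor remainder of $\log$ has norm at most $c(k+K)^{-3/2}$. We take this remainder as $R_{k+1}-R_k$. These bounds sum to at most $1$ for large $K$, which closes the induction. Finally, $T_k\sim(\log k)/(4E_n)$. ∎

## 6 Conclusion

On a curved domain, the quadratic approximation of the Bregman distance can change the limit of the algorithm, even for a linear objective. Among profile kernels, exactly the barriers preserve convergence on Lipschitz convex problems. This reverses the usual situation for BPG, whose bound (1.2) is strongest for kernels that stay finite on the boundary. Self-concordant kernels also preserve that bound, up to an exponential factor that a suitable choice of $\lambda$ makes constant. For the von Neumann entropy, no bounded stepsize rule avoids an exponential slowdown on a nondegenerate run.

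We have not determined whether every semialgebraic barrier guarantees convergence. Two other cases remain open: nonconvex objectives with barrier kernels, and the variant in Remark 4 with a bounded kernel when its constraint becomes active.
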